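\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A one-third law for two-layer Gaussian kernel interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-layer kernel interpolation with a Gaussian outer kernel, the inner
function selects the shape parameter. We determine how good this selection is.
For a polynomial inner kernel, a suitable power of the inner norm as penalty
and quasi-uniform nodes, the minimal norm concatenation converges geometrically
for every analytic target. No single-layer method has this property. For an
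affine inner layer, the usual quadratic penalty and equispaced nodes on an
interval, the exact uniform order of convergence on $C^\alpha$ is
$(\alpha-2)/3$, while the full order $\alpha$ is attained in the interior. The
factor one third is unavoidable: on a grid in $[0,1]^d$, the best order that
any choice of shape parameters achieves on $C^\alpha$ is $\alpha/(2d+1)$, even
if the target is known in advance.
\end{abstract}

\section{Introduction}

Interpolation with the Gaussian kernel $\exp(-a^2|x-y|^2)$ depends strongly on
the shape parameter $a$. If $a$ is fixed, the interpolants at equispaced nodes
can diverge even for analytic targets, as in Runge's example, see
\cite{PlatteDriscoll}. If $a$ is inversely proportional to the node spacing,
the error saturates, see \cite{Mazya,BoydSat}. Intermediate choices were
explored in \cite{BoydSix}. Optimal or nearly optimal orders for finitely
smooth targets are known for interpolation on infinite grids \cite{HMNW} and
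for regularized regression \cite{Eberts,Lin}. The recent sharp theory of shape
parameters in \cite{WenzelSantin} concerns Sobolev kernels and does not cover
the Gaussian.

A different way to choose $a$ arises from the work of Bohn, Griebel and Rieger
\cite{BGR}. They fit the data by a concatenation $f\circ\bg$ of functions from
two reproducing kernel Hilbert spaces (RKHS) and penalize the norms of both. In
a regression experiment with a polynomial inner kernel, they observe that $\bg$
compensates for a badly chosen width of the outer Gaussian, and they interpret
this as implicit hyperparameter tuning. Learned linear inner layers were
developed further in \cite{WMP}. For other deep kernel architectures there are
universal approximation theorems \cite{WSH} and regression rates \cite{Wahkon}.
However, we know of no convergence rate for the minimal norm concatenated
interpolant itself.

In this paper, we ask how well the inner layer tunes the outer Gaussian. The
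answer has three parts. First, the tuning removes the Runge phenomenon. The
concatenated interpolant converges geometrically for every analytic target
(Theorem \ref{thm:scattered}), which no linear method does (Proposition
\ref{prop:linear}). Second, for an affine inner layer and $n+1$ equispaced
nodes on an interval, the uniform error on $C^\alpha$ is at most
$n^{-(\alpha-2)/3+o(1)}$, and this exponent is exact (Theorem
\ref{thm:exact}). In particular, the method can diverge for $\alpha<2$. Third,
apart from the additive constant $2/3$, this loss is caused by Gaussian
interpolation and not by the tuning. No choice of shape parameters exceeds the
order $\alpha/3$ on an interval, or $\alpha/(2d+1)$ on a $d$-dimensional grid,
and these orders are attained (Theorem \ref{thm:oracle}). To our knowledge, the
last result is also new for classical single-layer interpolation.

Section \ref{sec:single} collects the facts on Gaussian kernels which we need.
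Section \ref{sec:two} introduces the concatenated problem and treats scattered
nodes. In Section \ref{sec:boundary}, we derive the exact orders on grids.
Section \ref{sec:conclusion} lists what remains open, and Appendix A contains
the proofs of two technical lemmas.

\section{Interpolation in Gaussian reproducing kernel Hilbert spaces}
\label{sec:single}

Throughout, $\Omega=[0,1]^d$ and $\|\cdot\|_\infty$ is the supremum norm on
$\Omega$. For $\alpha>0$, we write $C^\alpha$ for the usual H\"older space on
$\Omega$. A function is called analytic if it is real analytic in a
neighborhood of $\Omega$. Constants $c,C>0$ may change from line to line.

\subsection{Interpolation}

For $a\ge0$, let $H_a$ be the RKHS of $K_a(x,y)=\exp(-a^2|x-y|^2)$ on $\R^d$,
with norm $\|\cdot\|_a$. The space $H_0$ consists of the constants. For $a>0$
we have
\begin{equation}\label{eq:fourier}
\|w\|_a^2=c_d\,a^d\int_{\R^d}|\hat w(\xi)|^2e^{|\xi|^2/(4a^2)}\,\mathrm d\xi .
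\end{equation}
By Fourier inversion and the Cauchy--Schwarz inequality, each $w\in H_a$ is
entire with
\begin{equation}\label{eq:growth}
|w(x+\mathrm iy)|\le\|w\|_a\,e^{2a^2|y|^2}.
\end{equation}

Let $X=\{x_j\}\subset\Omega$ consist of $N$ nodes and let $a>0$. The
interpolant of a function $h$ from the span of the $K_a(x_j,\cdot)$ is
$S_ah=\sum_jh(x_j)\ell_j$, where the $\ell_j$ are the Lagrange functions. We
define the Lebesgue function, the error kernel and the power function by
\[
\Lambda_a(x)=\sum_j|\ell_j(x)|,\qquad
E_a(x,y)=K_a(x,y)-\sum_j\ell_j(x)K_a(x_j,y),\qquad
P_a(x)=E_a(x,x)^{1/2}.
\]
Let $\lmin$ be the smallest eigenvalue of the kernel matrix. For $w\in H_a$ and
arbitrary $h$, the standard estimates read
\begin{equation}\label{eq:standard}
|w(x)-S_aw(x)|\le P_a(x)\|w\|_a,\qquad \|S_aw\|_a\le\|w\|_a,\qquad
\|S_ah\|_a^2\le\lmin^{-1}\sum_jh(x_j)^2,
\end{equation}
see \cite{Wendland}. In particular,
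\begin{equation}\label{eq:escape}
\|S_ah\|_a\le\|u\|_a+(N/\lmin)^{1/2}\|h-u\|_\infty
\qquad\text{for all }u\in H_a .
\end{equation}
If the nodes have mutual distances at least $\delta$ and $a\delta\le1$, then
\cite[Corollary 12.4]{Wendland} gives
\begin{equation}\label{eq:lmin}
\lmin^{-1}\le C_d\exp\big(C_d(a\delta)^{-2}\big).
\end{equation}

\subsection{Targets outside the native space}

To use \eqref{eq:escape}, we approximate $h$ by a function of the form
\[
G_av=(a/\sqrt\pi)^d\int_{\R^d}K_a(\cdot,y)v(y)\,\mathrm dy,
\qquad\text{for which}\qquad
\|G_av\|_a^2\le(a/\sqrt\pi)^d\|v\|^2_{L_2(\R^d)} .
\]
The use of band-limited approximants for this purpose follows \cite{NWW}.

\begin{lemma}\label{lem:approx}
For all large $a$ there is a function $u=G_av$ with the following properties.
\begin{itemize}
\item[(i)] If $h\in C^\alpha$, then
$\|v\|_{L_2(\R^d)}+\|v\|_{L_\infty(\R^d)}\le C_d\|h\|_\infty$ and
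$\|h-u\|_\infty\le Ca^{-\alpha}$.
\item[(ii)] If $h$ is analytic, then $\|v\|_{L_2(\R^d)}\le C$ and
$\|h-u\|_\infty\le Ce^{-ca^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Extend $h$ to a $C^\alpha$ function which is supported in $[-1,2]^d$ and
bounded by $2\|h\|_\infty$. Let $\chi\in C_c^\infty(\R^d)$ equal one near the
origin and set $\hat v(\xi)=\chi(\xi/a)e^{|\xi|^2/(4a^2)}\hat h(\xi)$. Young's
inequality gives the bounds on $v$. The function $u$ is the convolution of $h$
with a Schwartz kernel of scale $1/a$, integral one and vanishing moments of
all positive orders. Taylor's formula therefore gives the error bound.

(ii) Let $\chi\in C_c^\infty(\R^d)$ equal one near $\Omega$ and be supported
where $h$ is analytic. On its support,
$|\Delta^kh|+|\nabla\Delta^kh|\le M^{k+1}k!^2$ for some $M$ and all $k$. Put
$T=1/(4a^2)$, so that $G_a=e^{T\Delta}$, and
\[
m=\lfloor1/(2MT)\rfloor,\qquad
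v_t=\sum_{k<m}\frac{(-t)^k}{k!}\Delta^kh\quad(0\le t\le T).
\]
Since $T^kM^kk!\le2^{-k}$ for $k\le m$, both $v_t$ and $\nabla v_t$ are bounded
by $2M$. Moreover,
\[
\frac{\mathrm d}{\mathrm dt}e^{t\Delta}(\chi v_t)
=e^{t\Delta}\Big(\chi\frac{(-t)^{m-1}}{(m-1)!}\Delta^mh\Big)
+e^{t\Delta}\big(2\nabla\chi\cdot\nabla v_t+v_t\Delta\chi\big).
\]
The integral of the first term over $[0,T]$ is $O(2^{-m})$. The second term is
$O(e^{-c/T})$ on $\Omega$, because the derivatives of $\chi$ vanish near
$\Omega$. Thus $v=\chi v_T$ has the required properties.
\end{proof}

\section{Interpolation with a polynomial inner and a Gaussian outer kernel}
\label{sec:two}

\subsection{Definition of the problem}

Fix $D\ge d$, $r\in\N$ and $\mu,p>0$. The outer function $f$ ranges over the
RKHS of $\exp(-|z-z'|^2)$ on $\R^D$. The inner function $\bg:\Omega\to\R^D$
ranges over the RKHS of $(x^Ty+1)^r\boldsymbol I$, i.e.\ over the polynomial
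maps of degree at most $r$. We consider
\begin{equation}\label{eq:P}\tag{P}
J(f,\bg)=\|f\|^2+\mu\|\bg\|^p\to\min
\qquad\text{subject to } f\circ\bg=h\text{ on }X .
\end{equation}
Changing the width of the outer Gaussian only rescales $\mu$. Hence $p=2$ gives
the two-layer interpolation problem of \cite{BGR}. Other values of $p$ are
covered by the representer theorem proved there.

The problem has a minimizer. Indeed, a minimizing sequence has a subsequence
along which $\bg$ converges and $f$ converges weakly. The kernel translates
centered at $\bg(x_j)$ then converge in norm, so the constraints pass to the
limit. We call $s=f\circ\bg$ a \emph{concatenated interpolant} if $(f,\bg)$ is
a minimizer. All statements below hold for every choice of minimizer.

\subsection{A convergence theorem for scattered nodes}

Let $\rho=\max_{x\in\Omega}\min_j|x-x_j|$ be the fill distance. We assume that
the nodes have mutual distances at least $\gamma\rho$ for a fixed $\gamma>0$.
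We will use the following result of Madych and Nelson \cite[Lemma 1]{MN}. There
are $\gamma_d\in\N$ and $C_0\ge1$, depending only on $d$, such that
\begin{equation}\label{eq:MN}
\max_B|\varphi|\le C_0^m\max_{X\cap B}|\varphi|
\end{equation}
for all polynomials $\varphi$ of degree less than $m$, whenever the cube $B$
splits into $(\gamma_dm)^d$ congruent subcubes each of which contains a node.

\begin{theorem}\label{thm:scattered}
Let $p\ge d$. For all sufficiently small $\rho$, the concatenated interpolant
satisfies
\begin{itemize}
\item[(i)] $\|h-s\|_\infty\le Ce^{-c/\rho}$ if $h$ is analytic,
\item[(ii)] $\|h-s\|_\infty\le C\rho^{\,c\alpha-p/2}$ if $h\in C^\alpha$.
\end{itemize}
The constants do not depend on $X$. In (ii), $c$ is independent of $\alpha$ and
depends on $h$ only through $\|h\|_\infty$.
\end{theorem}

\begin{proof}
We first compare the minimizer $(f,\bg)$ with the inner function
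$x\mapsto(ax,0)$ and its optimal outer function. Since $N\le C\rho^{-d}$,
\eqref{eq:escape} and \eqref{eq:lmin} give
\begin{equation}\label{eq:compare}
J(f,\bg)\le Ca^p+2\|u\|_a^2+C\rho^{-d}e^{C_1/(a\rho)^2}\|h-u\|_\infty^2
\end{equation}
for small $a\rho$, with $u$ from Lemma \ref{lem:approx}. In case (i), we take
$a^2=M/\rho$ with $M$ so large that the last term is bounded. In case (ii), we
define $a$ by $e^{C_1/(a\rho)^2}=\rho^{-\alpha}$, and the last term is
$o(a^d)$. As $\|u\|_a^2\le Ca^d$ and $p\ge d$, we obtain in both cases
\begin{equation}\label{eq:apriori}
\|\bg\|\le Ca,\qquad\|f\|\le Ca^{p/2}.
\end{equation}
In case (ii), these constants are independent of $\alpha$ and depend on $h$
only through $\|h\|_\infty$.

Next, let $c_0>0$ be small and let $m$ be an integer with
\begin{equation}\label{eq:m}
1\le m\le c_0\min\{\rho^{-1},(a\rho)^{-2}\}.
\end{equation}
Let $B\subset\Omega$ be a cube with side $R=3\gamma_d\rho m$ and center
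$\bar x$. Such cubes cover $\Omega$ and satisfy \eqref{eq:MN}. Put
$T=4C_0\sqrt d\,R\le1$. For a unit vector $e\in\R^d$ and $\zeta\in\C$ with
$|\zeta|\le T$, we have $|\operatorname{Im}\bg(\bar x+\zeta e)|\le C\|\bg\|T$,
since $\bg$ belongs to a fixed finite-dimensional space of real polynomials. By
\eqref{eq:growth}, \eqref{eq:apriori} and \eqref{eq:m},
\[
|s(\bar x+\zeta e)|\le\|f\|e^{Ca^2T^2}\le2^m\|f\| .
\]
Cauchy's estimates show that the Taylor polynomial of $s$ of degree $m-1$ at
$\bar x$ has error at most $2(2C_0)^{-m}\|f\|$ on $B$. Let $e_m$ be the error
of the best uniform approximation to $h$ on $B$ by polynomials of degree $m-1$.
Since $h-s$ vanishes on $X$, \eqref{eq:MN} yields
\[
\max_B|h-s|\le2C_0^me_m+4\cdot2^{-m}\|f\| .
\]

In case (i), we have $e_m\le C(CR)^m$. The choice $m=\lfloor c_1/\rho\rfloor$
with small $c_1$ satisfies \eqref{eq:m} and gives $e_m\le C(2C_0)^{-m}$, which
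proves (i). In case (ii), we take $m=\lfloor c_1\alpha\log(1/\rho)\rfloor$.
Here $c_1$ can be chosen independently of $\alpha$ such that \eqref{eq:m} and
$C_0^m\le\rho^{-\alpha/2}$ hold for small $\rho$. Since
$e_m\le C(\rho m)^\alpha$ and $\|f\|\le C\rho^{-p/2}$, this proves (ii).
\end{proof}

For $d\le2$, which includes the dimension of the experiments in \cite{BGR}, the
theorem applies to the original functional with $p=2$.

\subsection{Relation to single-layer methods}

Single-layer interpolation and least-squares regression are linear in the data,
even if the kernel and the regularization parameter vary with the number of
nodes. The next statement, a consequence of the impossibility theorem of
\cite{PTK}, shows that they cannot reproduce Theorem \ref{thm:scattered}(i).

\begin{proposition}\label{prop:linear}
Let $T_nh\in C[0,1]$ depend linearly on $h(0),h(1/n),\dots,h(1)$. Then there is
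an analytic $h$ for which $\|h-T_nh\|_\infty$ does not decay geometrically.
\end{proposition}

\begin{proof}
Assume the contrary. Let $B_\delta$ be the Banach space of functions which are
continuous on the closed complex $\delta$-neighborhood of $[0,1]$ and
holomorphic inside. Baire's theorem and linearity give
$\|h-T_nh\|_\infty\le C_\delta e^{-c_\delta n}\|h\|_{B_\delta}$ for every
$\delta>0$. By \cite{PTK}, such a bound for a single $\delta$ forces the norm
of $T_n$, as a map from $\ell_\infty^{n+1}$ to $C[0,1]$, to be at least
$e^{cn}$ for large $n$. On the other hand, data with $|y_j|\le1$ are
interpolated by $\sum_jy_j\sin(\pi(nz-j))/(\pi(nz-j))$, whose $B_\delta$-norm
is at most $(n+1)e^{\pi\delta n}$. So the norm of $T_n$ is
$O(ne^{\pi\delta n})$ for every $\delta>0$, a contradiction.
\end{proof}

\section{The effects of the boundary}
\label{sec:boundary}

Theorem \ref{thm:scattered}(ii) gives only a fraction of the order $\alpha$,
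minus a constant. We now show that both losses really occur, and we compute
them. Until Section \ref{sec:oracle}, let $d=1$ and $x_j=j/n$ for
$j=0,\dots,n$.

\subsection{Saturation and amplification}

The relevant shape parameters turn out to be
\[
a_n(\kappa)=\frac{\pi n}{\sqrt{12\kappa\log n}},\qquad\kappa>0 ,
\]
where a larger $\kappa$ means a flatter kernel. We also set
$\sigma_a(x)=(a/\sqrt\pi)\int_\R|E_a(x,y)|\,\mathrm dy$, so that
\begin{equation}\label{eq:sigma}
|u(x)-S_au(x)|\le\sigma_a(x)\|v\|_{L_\infty(\R)}\qquad\text{for }u=G_av .
\end{equation}
The next two lemmas are proved in Appendix A. All terms $o(1)$ refer to
$n\to\infty$.

\begin{lemma}\label{lem:upper}
Let $a=a_n(\kappa)$ and let $I\subset(0,1)$ be compact. Uniformly for $\kappa$
in compact subsets of $(0,\infty)$, we have $\lmin^{-1}\le n^{3\kappa}$ for
large $n$, and
\begin{align*}
\Lambda_a&\le n^{\kappa+o(1)}, & P_a+\sigma_a&\le n^{-\kappa/2+o(1)}
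&&\text{on }[0,1],\\
\Lambda_a&\le n^{o(1)}, & P_a+\sigma_a&\le n^{-3\kappa/2+o(1)}
&&\text{on }I .
\end{align*}
\end{lemma}

Thus a smooth function is reproduced up to a saturation error of about
$n^{-\kappa/2}$, while a rough remainder of size $n^{-\alpha}$ may be amplified
to $n^{\kappa-\alpha}$. The two terms balance at $n^{-\alpha/3}$. The second
lemma shows that every shape parameter suffers from one of these effects.

\begin{lemma}\label{lem:lower}
Fix $\kappa>0$ and a polynomial $\varphi$. Let
$j_n=n-\lceil(\log n)^{3/2}\rceil$ and $\xi_n=1-1/(2n)$.
\begin{itemize}
\item[(i)] Uniformly for $0<a\le a_n(\kappa)$, we have
$\|\varphi-S_a\varphi\|_\infty\le n^{-\kappa/2+o(1)}$ and
$|\ell_{j_n}(\xi_n)|\ge n^{\kappa-o(1)}$.
\item[(ii)] Let $\varphi(0)\ne0$. Uniformly for $a\ge a_n(\kappa)$, we have
$\max_{[0,1/2]}|\varphi-S_a\varphi|\ge n^{-\kappa/2-o(1)}$, and
$\max_{[0,1/2]}|\ell_{j_n}|$ decays faster than any power of $n$.
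\item[(iii)] For all $a>0$ and all $j$, we have $\|\ell_j\|_\infty\le n^n$.
\end{itemize}
\end{lemma}

Our lower bounds will hold for fixed targets, and even for most of them. We
describe the argument in any dimension. Let $c^\alpha$ be the closure of the
polynomials in $C^\alpha$. A property is called \emph{generic} if it holds on a
countable intersection of dense open subsets of $c^\alpha$. Fix
$\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(0)=1$. For $\alpha'>\alpha$
and a polynomial $\varphi$ with $\varphi(0)\ne0$, let
\begin{equation}\label{eq:test}
h_n(x)=\varphi(x)+n^{-\alpha'}\prod_{i=1}^d\psi(nx^{(i)}-j_n),\qquad
U_n(\varphi)=\{h\in c^\alpha\mid\|h-h_n\|_\infty<n^{-2dn}\},
\end{equation}
where $x^{(i)}$ is the $i$-th coordinate of $x$. Then $h_n\to\varphi$ in
$c^\alpha$, and these $\varphi$ are dense. Suppose that an estimate with index
$n$ holds on $U_n(\varphi)$ for each $\varphi$ and all $n\ge n_0(\varphi)$. For
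every $k$, the union of the $U_n(\varphi)$ with
$n\ge\max\{k,n_0(\varphi)\}$ is open and dense. Hence a generic $h$ satisfies
the estimate for infinitely many $n$. By Lemma \ref{lem:lower}(iii), replacing
$h\in U_n(\varphi)$ by $h_n$ changes the (tensor-product) Gaussian interpolant
by less than any power of $n$, uniformly in the shape parameters.

\subsection{The exact order of two-layer interpolation}

Let $r=1$, so that $\bg(x)=Ax+b$ with $A,b\in\R^D$ and
$\|\bg\|^2=|A|^2+|b|^2$. By translation invariance, a minimizer of \eqref{eq:P}
has $b=0$. Its outer function is the minimal norm interpolant at the points
$Ax_j$. Therefore $s=S_{a^*}h$, where $a^*=|A|$ minimizes
\begin{equation}\label{eq:reduced}
a\mapsto\|S_ah\|_a^2+\mu a^p .
\end{equation}
The value $a^*=0$ occurs only for constant data, and then $s\in H_0$ is that
constant. Comparing two values of \eqref{eq:reduced} gives the following
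implication for fixed $\kappa<\kappa'$:
\begin{equation}\label{eq:select}
\|S_ah\|_a^2=o(a^p)\text{ at }a=a_n(\kappa')
\quad\Longrightarrow\quad
a^*\le a_n(\kappa)\text{ and }\|s\|_{a^*}^2\le n^p\text{ for large }n .
\end{equation}

\begin{theorem}\label{thm:exact}
Let $d=r=1$, $p>1$ and $\alpha>0$. Let $s_n$ be a concatenated interpolant of
$h\in C^\alpha$ at the nodes $j/n$, and let $I\subset(0,1)$ be compact. Then
\[
\|h-s_n\|_\infty\le n^{-(\alpha-p)/3+o(1)}
\qquad\text{and}\qquad
\max_I|h-s_n|\le n^{-\alpha+o(1)} .
\]
For generic $h\in c^\alpha$, the first exponent is exact, i.e.
\[
\limsup_{n\to\infty}\frac{\log\|h-s_n\|_\infty}{\log n}=-\frac{\alpha-p}3 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:escape} and Lemmas \ref{lem:approx} and \ref{lem:upper},
\begin{equation}\label{eq:normbound}
\|S_ah\|_a^2\le Cn+n^{3\kappa'+1-2\alpha+o(1)}
\qquad\text{at }a=a_n(\kappa').
\end{equation}
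Since $p>1$, this is $o(a^p)$ for some $\kappa'>2\alpha/3$. So
\eqref{eq:select} gives $a^*\le a_n(2\alpha/3)$ and
$\|s_n\|_{a^*}\le n^{p/2}$. We set $\kappa_1=(2\alpha+p)/3$ and
$a_1=a_n(\kappa_1)$ and distinguish two cases.

First, let $a^*\ge a_1$. Then $a^*=a_n(\kappa)$ with
$2\alpha/3\le\kappa\le\kappa_1$. With $u$ from Lemma \ref{lem:approx}(i) for
the parameter $a^*$, \eqref{eq:sigma} yields
\[
|h-s_n|\le C\sigma_{a^*}+(1+\Lambda_{a^*})\,n^{-\alpha+o(1)} .
\]
By Lemma \ref{lem:upper}, this is at most
$n^{-\alpha/3+o(1)}+n^{\kappa_1-\alpha+o(1)}$ on $[0,1]$ and at most
$n^{-\alpha+o(1)}$ on $I$. As $\kappa_1-\alpha=-(\alpha-p)/3$, both bounds
follow.

Second, let $a^*<a_1$. Now $a^*$ may be arbitrarily small, so we transfer $s_n$
to a space where Lemma \ref{lem:upper} applies. Fix $\kappa\in(0,\kappa_1)$ and
$x\in[0,1]$, put $a=a_n(\kappa)$ and $\nu=(a^2-a_1^2)^{1/2}$, and let
$W=K_\nu(x,\cdot)$. Consider $w\in H_{a'}$ with $0\le a'\le a_1$ and put
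$a''=(a'^2+\nu^2)^{1/2}\in[\nu,a]$. Since $K_{a'}K_\nu=K_{a''}$, the product
theorem for reproducing kernels \cite{Aron} gives
$\|wW\|_{a''}\le\|w\|_{a'}\|W\|_\nu=\|w\|_{a'}$. With \eqref{eq:fourier}, we
get
\[
\|wW\|_a\le(a/\nu)^{1/2}\|w\|_{a'},\qquad
a/\nu=(1-\kappa/\kappa_1)^{-1/2}.
\]
We apply this to $s_n$ and to the function $u$ from Lemma \ref{lem:approx}(i)
for the parameter $a_1$. It follows that $(s_n-u)W$ has $H_a$-norm at most
$Cn^{p/2}$. At the nodes, it is bounded by
$\|h-u\|_\infty\le n^{-\alpha+o(1)}$. Since $W(x)=1$, \eqref{eq:standard} gives
\[
|h(x)-s_n(x)|\le Cn^{p/2}P_a(x)+(1+\Lambda_a(x))\,n^{-\alpha+o(1)} .
\]
We insert Lemma \ref{lem:upper} and let $\kappa$ tend to $\kappa_1$. Both
bounds follow again, because $(p-\kappa_1)/2=\kappa_1-\alpha$ and
$(p-3\kappa_1)/2=-\alpha$.

For the lower bound, fix $\beta>(\alpha-p)/3$. Choose $\alpha'>\alpha$ and
$\kappa,\kappa'$ with
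\[
\max\{2\alpha'/3,\ \alpha'-\beta\}<\kappa<\kappa'<(2\alpha'+p)/3 ,
\]
and let $h\in U_n(\varphi)$. The polynomial $\varphi$ satisfies
\eqref{eq:normbound} with every smoothness exponent, and the bump in
\eqref{eq:test} changes a single data value. Hence \eqref{eq:standard} gives
\[
\|S_ah\|_a^2\le Cn+Cn^{3\kappa'-2\alpha'}=o(a^p)
\qquad\text{at }a=a_n(\kappa'),
\]
uniformly on $U_n(\varphi)$. For large $n$ the data are not constant, so
\eqref{eq:select} shows $0<a^*\le a_n(\kappa)$. The bump vanishes at $\xi_n$,
and Lemma \ref{lem:lower}(i) yields
\[
|h(\xi_n)-s_n(\xi_n)|\ge n^{\kappa-\alpha'-o(1)}-n^{-\kappa/2+o(1)}
\ge n^{-\beta}
\]
for large $n$. A generic $h$ therefore has error at least $n^{-\beta}$
infinitely often. It remains to let $\beta$ decrease to $(\alpha-p)/3$ along a
sequence.
\end{proof}

For the functional of \cite{BGR}, i.e.\ for $p=2$, the interpolants thus
converge uniformly for every $h\in C^\alpha$ if $\alpha>2$. If $\alpha<2$, they
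are unbounded for a generic target, although they still converge in the
interior.

\subsection{Relation to other choices of the shape parameter}
\label{sec:oracle}

Finally, we ask whether another tuning rule could do better. Let $d$ be
arbitrary and $X=\{0,1/n,\dots,1\}^d$. For $\ba\in(0,\infty)^d$, let
$S_{\ba}=S_{a_1}\otimes\dots\otimes S_{a_d}$ denote Gaussian interpolation with
a separate shape parameter in each coordinate.

\begin{theorem}\label{thm:oracle}
Let $\alpha>0$. If $a_1=\dots=a_d=a_n(2\alpha/(2d+1))$, then every
$h\in C^\alpha$ satisfies
\[
\|h-S_{\ba}h\|_\infty\le n^{-\alpha/(2d+1)+o(1)} .
\]
No choice of $\ba$ gives a higher order. More precisely, a generic
$h\in c^\alpha$ satisfies
\[
\limsup_{n\to\infty}\frac1{\log n}\,
\log\inf_{\ba\in(0,\infty)^d}\|h-S_{\ba}h\|_\infty=-\frac{\alpha}{2d+1}.
\]
\end{theorem}

\begin{proof}
Let $\kappa=2\alpha/(2d+1)$ and $a=a_n(\kappa)$, and take $u=G_av$ from Lemma
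\ref{lem:approx}(i). Let $\sigma$ and $\Lambda$ be the maxima of the univariate
functions $\sigma_a$ and $\Lambda_a$. In terms of the univariate kernels, the
$d$-variate error kernel is $K_a^{\otimes d}-(K_a-E_a)^{\otimes d}$. Expanding
the product and using Lemma \ref{lem:upper}, we obtain
\[
\|h-S_{\ba}h\|_\infty
\le C\big((1+\sigma)^d-1\big)+C(1+\Lambda^d)a^{-\alpha}
\le n^{-\kappa/2+o(1)}+n^{d\kappa-\alpha+o(1)} .
\]
Both exponents tend to $-\alpha/(2d+1)$.

Now fix $\beta>\alpha/(2d+1)$. Choose $\alpha'>\alpha$ and a new $\kappa$ with
$2\alpha'/(2d+1)<\kappa<2\beta$, and consider $h_n$ from \eqref{eq:test}.
Suppose first that $a_i\le a_n(\kappa)$ for all $i$. Applying Lemma
\ref{lem:lower}(i) to the factors of each monomial shows
$\|\varphi-S_{\ba}\varphi\|_\infty\le n^{-\kappa/2+o(1)}$. The error for $h_n$
at the point $(\xi_n,\dots,\xi_n)$ is therefore at least
\[
n^{d\kappa-\alpha'-o(1)}-n^{-\kappa/2+o(1)}\ge n^{-\kappa/2}
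\]
for large $n$. Suppose next that $a_i>a_n(\kappa)$ for some $i$. On the $i$-th
coordinate axis, $S_{\ba}h_n$ is the univariate interpolant of the restriction
of $h_n$. For $d\ge2$ the bump vanishes on this axis. For $d=1$ its
contribution on $[0,1/2]$ is negligible by Lemma \ref{lem:lower}(ii). The same
lemma then shows that the error is at least $n^{-\kappa/2-o(1)}$.

Consequently, $\inf_{\ba}\|h-S_{\ba}h\|_\infty\ge n^{-\beta}$ on
$U_n(\varphi)$ for large $n$. We conclude as in the proof of Theorem
\ref{thm:exact}.
\end{proof}

Since the infimum is taken after $h$ has been fixed, the lower bound applies to
cross-validation, maximum likelihood and every other data-dependent choice of
$\ba$. We also note that Lemma \ref{lem:lower} gives
\[
\|1-S_a1\|_\infty=\exp\big(-(\pi^2/24+o(1))\,n^2/a^2\big)
\qquad\text{for }d=1,\ a=a_n(\kappa).
\]
The large saturation error on a finite interval was found experimentally by
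Boyd \cite{BoydSat}, whose numerical fit has the constant $0.47$ in place of
$\pi^2/24\approx0.41$.

\section{Conclusion}
\label{sec:conclusion}

We have quantified the tuning effect which was observed in \cite{BGR}.
Minimizing the norms of the two layers adapts the Gaussian to an unknown
analytic target and yields geometric convergence. On equispaced nodes in an
interval, it attains the order $(\alpha-2)/3$ without knowledge of $\alpha$,
which is within $2/3$ of the best order available to any shape parameter.

The exact order of the concatenated interpolant was determined only for
$d=r=1$. Theorem \ref{thm:oracle} covers diagonal linear inner maps, and we do
not know whether non-diagonal or nonlinear inner functions can exceed the order
$\alpha/(2d+1)$. It is also open whether Theorem \ref{thm:scattered} holds with
$p=2$ in dimensions $d\ge3$. Finally, all results concern exact data, exact
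arithmetic and global minimizers.

\appendix
\section*{Appendix A: Proofs of Lemmas \ref{lem:upper} and \ref{lem:lower}}

We work in the variable $t=nx$ and keep the names of all functions. The nodes
are then $0,\dots,n$, and the kernel is $e^{-\varepsilon(t-\tau)^2}$ with
$\varepsilon=a^2/n^2$. We write
\[
q=e^{-2\varepsilon},\qquad (q)_k=\prod_{i=1}^k(1-q^i),\qquad Q=(q)_{n+1},\qquad
t=m+\theta\quad\text{with }m\in\mathbb Z,\ 0\le\theta<1 .
\]
The parameter $a_n(\kappa)$ corresponds to
$\varepsilon=\pi^2/(12\kappa\log n)$. For this $\varepsilon$ and
$(\log n)^{3/2}\le k\le\infty$, we have
\begin{equation}\label{eq:products}
(q)_k=n^{-\kappa+o(1)},\qquad\prod_{i=1}^k(1+q^i)=n^{\kappa/2+o(1)},
\end{equation}
locally uniformly in $\kappa$. This follows by comparing the logarithms with
the integrals of the monotone functions $\log(1-e^{-y})$ and $\log(1+e^{-y})$
over $(0,\infty)$, which equal $-\pi^2/6$ and $\pi^2/12$.

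As in \cite{PlatteDriscoll}, we substitute $z=e^{2\varepsilon t}$ and
$z_k=e^{2\varepsilon k}$. The span of the kernel translates then consists of
the functions $e^{-\varepsilon t^2}$ times a polynomial of degree at most $n$
in $z$. This leads to the following formulas.

\begin{lemma}\label{lem:formulas}
For all $\varepsilon>0$, we have
$\lmin\ge\sqrt{\pi/\varepsilon}\,e^{-\pi^2/(4\varepsilon)}$ and
\begin{align}
|\ell_j(t)|&=e^{-\varepsilon(|t-j|-\theta(1-\theta))}\,
\frac{\prod_{k\ne j}(1-q^{|t-k|})}{(q)_j(q)_{n-j}}
&&(-1\le t\le n),\label{eq:lagrange}\\
P_a(t)^2&\le e^{\varepsilon/2}\,(q)_{m+1}(q)_{n-m}
\prod_{i=1}^{\min\{m,n-m\}}(1+q^i)^{-2}
&&(0\le t<n).\label{eq:power}
\end{align}
\end{lemma}

\begin{proof}
The kernel matrix is a Toeplitz matrix. By Poisson summation, its symbol is
$\sqrt{\pi/\varepsilon}\sum_{l\in\mathbb Z}
e^{-(\omega+2\pi l)^2/(4\varepsilon)}$ for $|\omega|\le\pi$. The term $l=0$
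gives the bound on $\lmin$.

For \eqref{eq:lagrange}, we start from
\[
\ell_j(t)=e^{-\varepsilon(t^2-j^2)}\prod_{k\ne j}\frac{z-z_k}{z_j-z_k},
\qquad |z-z_k|=e^{2\varepsilon\max\{t,k\}}(1-q^{|t-k|}).
\]
The exponential factors combine to $e^{-\varepsilon(t^2-j^2-2\Sigma)}$, where
\[
\Sigma=\sum_{k\ne j}\big(\max\{t,k\}-\max\{j,k\}\big)=
\begin{cases}
j(t-j)+\sum_{k=j+1}^m(t-k),&j\le m,\\[2pt]
-(m+1)(j-t)-\frac12(j-m)(j-m-1),&j>m .
\end{cases}
\]
In both cases, $t^2-j^2-2\Sigma=|t-j|-\theta(1-\theta)$.

For \eqref{eq:power}, we may assume $0<\theta<1$. The number
$e^{2\varepsilon t^2}P_a(t)^2$ is the error at $z$ of the polynomial
interpolant of $\zeta\mapsto\zeta^t$ at $z_0,\dots,z_n$. We write it as
Hermite's contour integral and collapse the contour onto the negative real
axis, which is possible since $0<t<n$. This gives
\[
P_a(t)^2=e^{-2\varepsilon t^2}\prod_{k=0}^n|z-z_k|\cdot
\frac{\sin\pi\theta}{\pi}
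\int_0^\infty\frac{y^t\,\mathrm dy}{(y+z)\prod_{k=0}^n(y+z_k)} .
\]
The denominator is at least $y^{m+1}(y+z_m)R(y)\prod_{k>m}z_k$, where
\[
R(y)=\prod_{k<m}\Big(1+\frac{z_k}y\Big)\prod_{k>m}\Big(1+\frac y{z_k}\Big)
\ge\prod_{i=1}^{\min\{m,n-m\}}(1+q^i)^2 .
\]
The last inequality follows by pairing $k=m-i$ with $k=m+i$. Furthermore,
\[
\frac{\sin\pi\theta}\pi\int_0^\infty\frac{y^{\theta-1}}{y+z_m}\,\mathrm dy
=z_m^{\theta-1},\qquad
\prod_{k=0}^n|z-z_k|\le z^{m+1}(q)_{m+1}(q)_{n-m}\prod_{k>m}z_k .
\]
Since $e^{-2\varepsilon t^2}z^{m+1}z_m^{\theta-1}
=e^{2\varepsilon\theta(1-\theta)}\le e^{\varepsilon/2}$, we obtain
\eqref{eq:power}.
\end{proof}

Note that $(q)_{m+1}(q)_{n-m}\le Q$. Hence $P_a^2\le2Q$ for $\varepsilon\le1$.
Moreover, \eqref{eq:lagrange} implies
\begin{equation}\label{eq:decay}
|\ell_j(t)|\le Q^{-2}e^{-\varepsilon(|t-j|-1/4)}
\qquad\text{for all }\varepsilon>0 .
\end{equation}
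This decay allows us to integrate the error kernel.

\begin{lemma}\label{lem:kernel}
Fix $k\ge0$ and $\eta\in(0,1)$. For large $n$, all $\varepsilon\in(0,1]$ and
all $t\in[0,n]$,
\[
\varepsilon^{-k}\int_\R(1+|t-\tau|)^k|E_a(t,\tau)|\,\mathrm d\tau
\le C_{k,\eta}\,(nQ^{-3})^\eta P_a(t)^{1-\eta}.
\]
\end{lemma}

\begin{proof}
Kernel translates have norm one, so $|E_a(t,\tau)|\le P_a(t)$. From
\eqref{eq:decay} and $y^2\ge|y|-1/4$, we also get
$|E_a(t,\tau)|\le CnQ^{-2}e^{-\varepsilon|t-\tau|}$. We take the geometric mean
of these bounds with weights $1-\eta$ and $\eta$ and integrate. The left-hand
side is then at most $C\varepsilon^{-2k-1}(nQ^{-2})^\eta P_a(t)^{1-\eta}$.
Finally, $Q\le l!\,(2\varepsilon)^l$ for every $l\le n+1$, and
$l=\lceil(2k+1)/\eta\rceil$ gives $\varepsilon^{-2k-1}\le CQ^{-\eta}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
The bounds on $\lmin$ and $P_a$ follow from Lemma \ref{lem:formulas} and
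\eqref{eq:products}. Here we use that $(q)_{m+1}(q)_{n-m}$ is at most
$n^{-\kappa+o(1)}$ everywhere and equals $n^{-2\kappa+o(1)}$ on $I$. The
numerator in \eqref{eq:lagrange} is at most $(q)_{m+1}(q)_{n-m}/(1-q)$. Summing
over $j$, we obtain
\[
\Lambda_a(t)\le C\varepsilon^{-2}(q)_{m+1}(q)_{n-m}\,(q)_\infty^{-2},
\]
which gives both bounds on $\Lambda_a$. The bounds on $\sigma_a$ follow from
those on $P_a$ by Lemma \ref{lem:kernel} with $k=0$ and arbitrarily small
$\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $\varepsilon_0=\pi^2/(12\kappa\log n)$ and let $k$ be the degree of
$\varphi$. Note that $Q$ and $(q)_\infty$ increase with $\varepsilon$.

(i) Let $\varepsilon\le\varepsilon_0$. In the original variable, we have
$\varphi=G_av$ with the polynomial
$v=\sum_i(-4a^2)^{-i}\varphi^{(2i)}/i!$. Since $a^{-2}\le\varepsilon^{-1}$, it
satisfies $|v(\tau/n)|\le C\varepsilon^{-k}(1+|t-\tau|)^k$ for $t\in[0,n]$.
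Lemma \ref{lem:kernel} and $P_a^2\le2Q$ now give
\[
\|\varphi-S_a\varphi\|_\infty\le Cn^\eta Q^{(1-7\eta)/2}.
\]
As $Q\le n^{-\kappa+o(1)}$ and $\eta$ is arbitrarily small, the first claim
follows.

By symmetry, the second claim concerns $\ell_j(1/2)$ with
$j=\lceil(\log n)^{3/2}\rceil$. In \eqref{eq:lagrange}, we use
$1-q^{i-1/2}\ge1-q^{i-1}$ for $i\ge2$, and then
$(q)_{n-1}/(q)_{n-j}\ge(1-q^j)^{j-1}$ for $n\ge2j$. This yields
\[
|\ell_j(1/2)|
\ge e^{-\varepsilon j}\,
\frac{(1-q^{1/2})^2(q)_{n-1}}{(1-q^{j-1})(q)_j(q)_{n-j}}
\ge\frac18e^{-\varepsilon j}\prod_{i=3}^j\frac{1-q^j}{1-q^i}.
\]
Each factor on the right is nonincreasing in $\varepsilon$, so it suffices to
consider $\varepsilon=\varepsilon_0$. There, $e^{-\varepsilon j}=n^{-o(1)}$ and
$(1-q^j)^j\to1$. By \eqref{eq:products}, the right-hand side is
$n^{\kappa+o(1)}$.

(ii) Let $\varepsilon\ge\varepsilon_0$, so that
$(q)_\infty^{-1}\le n^{\kappa+o(1)}$. The claim on $\ell_{j_n}$ follows from
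\eqref{eq:decay}. Let $e$ be the error $\varphi-S_a\varphi$, regarded as an
entire function of $t$. If $\varepsilon\ge\sqrt{\log n}$, then
\eqref{eq:decay} shows that the interpolant tends to zero at $t=1/2$. Hence
$e(1/2)\to\varphi(0)$, and we are done. Assume from now on that
$\varepsilon\le\sqrt{\log n}$.

We first compute the error at $t=-1$. Since $\ell_j(-1)$ has the sign $(-1)^j$,
\eqref{eq:lagrange} gives
\[
e(-1)=\sum_{i=0}^{n+1}\frac{(-q^{1/2})^i}{(q)_i}\,
\frac{(q)_{n+1}}{(q)_{n+1-i}}\,\varphi\Big(\frac{i-1}n\Big).
\]
The second fraction lies in $[0,1]$, and for $i\le n/2$ it differs from one by
at most $q^{n/2}/(1-q)$. We may therefore replace it by one and extend the sum
to infinity, with an error smaller than any power of $n$. By Euler's identity
\[
\sum_{i=0}^\infty\frac{(-y)^i}{(q)_i}
=\prod_{l=0}^\infty\frac1{1+yq^l}=:F(y)\qquad(|y|<1),
\]
the new sum is the value of $\varphi\big((y\partial_y-1)/n\big)F$ at
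$y=q^{1/2}$. For each fixed $i\ge1$, we have
$(y\partial_y)^i\log F=O(1/(1-q))=O(\log n)$ at this point, and thus
$(y\partial_y)^iF=O((\log n)^i)F$. The sum is therefore
$(\varphi(0)+o(1))F(q^{1/2})$. Since $F(q^{1/2})$ increases with $\varepsilon$,
\eqref{eq:products} yields
\begin{equation}\label{eq:outside}
|e(-1)|\ge n^{-\kappa/2-o(1)} .
\end{equation}

It remains to transfer this bound into the interval. Let $T=(\log n)^{1/4}$. By
the bound on $\lmin$, the coefficients of $S_a\varphi$ with respect to the
kernel translates are at most $n^C$ in modulus. On the complex disc $|t|\le T$,
each translate is bounded by $e^{\varepsilon T^2}\le n$. So $|e|\le n^C$ on
this disc. The two-constants theorem on the disc slit along $[0,T]$ gives
\[
|e(-1)|\le\Big(\max_{[0,T]}|e|\Big)^{\omega_n}n^{C(1-\omega_n)},
\]
where $\omega_n$ is the harmonic measure of the slit seen from $-1$. Rescaling
by $T$ shows $\omega_n\to1$, because the tip of a slit is a regular boundary
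point. Together with \eqref{eq:outside}, we obtain
$\max_{[0,T]}|e|\ge n^{-\kappa/2-o(1)}$.

(iii) The exponential factor in \eqref{eq:lagrange} is at most one, since
$|t-j|\ge\theta(1-\theta)$. The fraction is at most
$\big((1-q^n)/(1-q)\big)^n\le n^n$.
\end{proof}

\end{document}
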